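# Coloring graph neural networks across sizes: how many colors, colorings and hops?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Colored Local Iterative Procedure (CLIP) of Dasoulas et al. (2019) maximizes a message passing network over random node colorings. Its analysis bounds the graph size $n$ and uses up to $n$ colors and $n!$ colorings. We ask which resources let a *single* network approximate a continuous function of dense graphs of unbounded size. We prove that three colors and two hops suffice, as do two colors and three hops, with only $(1+\gamma)^n$ random colorings for any $\gamma>0$. Conversely, one hop fails for every finite palette, and $e^{o(n)}$ colorings are asymptotically no better than no colors. This decides universality for every palette size and depth, except for two colors with two hops. We also give a six-node counterexample to the original universality theorems for continuous attributes.

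## 1 Introduction

Graph neural networks are often applied to graphs larger than those they were trained on. The usual universality theorems say little about this situation. They give each node an identifier, so the network must grow with the graph.

CLIP (Dasoulas et al., 2019) is an early example. It draws $k$ colorings, runs $T$ hops of message passing on each, and keeps the coefficient-wise maximum. Its authors left open how approximation power depends on $k$ and $T$. We answer this question for large dense graphs, where the maximum turns out to supply all the power that colors add. Our contributions are the following:

1. We identify the limit of the max readout as an optimization problem under an entropy constraint.
2. We show that exponentially many colorings and at least two hops are necessary.
3. We show that any positive exponential rate suffices, with a palette and a depth that depend on neither the graph size, the target function nor the accuracy.
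4. We show that coloring only nodes with identical attributes, as CLIP does, is not universal even at fixed size.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the negative results and Section 5 the universality theorem. Section 6 applies both to property testing. The longer proofs are in the appendices.

## 2 Related works

Identifiers and random features make message passing neural networks (MPNNs) universal at bounded size (Murphy et al., 2019; Abboud et al., 2021; Gonon et al., 2026). The closest work to ours is that of Nerem et al. (2026), who study expected outputs across sizes. They reduce random features to a finite palette that depends on the target and the accuracy, and they disprove universality for arbitrary graph invariants. They also construct graph pairs on which every test needs $\exp(\Omega(n/q^{10}))$ trials with $q$ colors. Our Theorem 1 is restricted to Lipschitz networks, but it is independent of the palette and comes with a converse.

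For dense graphs, uncolored MPNNs converge to networks on graphons (Keriven et al., 2020; Levie, 2023) and are universal only up to color refinement (Böker et al., 2023). Full universality has been obtained with higher-order tensors (Herbst and Jegelka, 2025, in $L^p$ distances) and with homomorphism densities (Yao et al., 2026, in cut distance).

In graph limit theory, a graphon is determined by its quotients (Borgs et al., 2012) and by its profiles (Backhausz and Szegedy, 2022). Both characterizations use unboundedly many colors or test functions. Theorem 3 shows that a fixed palette is enough. Its proof borrows the quotients of Borgs et al. and the description of a graphon by the joint law of its eigenfunctions (Szegedy, 2011).

## 3 Universal representations across sizes

### 3.1 Notations and basic assumptions

A *graphon* $X=(W,v)$ consists of a standard probability space $\Omega$, a symmetric measurable kernel $W:\Omega^2\to[0,1]$, and attributes $v:\Omega\to[0,1]^m$, with $m\ge0$. A graph with adjacency matrix $A$ is the case where $\Omega=[n]$ is uniform and $W=A$. We write $|\cdot|$ for the Euclidean norm, $Wg(x)=\int W(x,y)g(y)\,dy$, and $\|U\|_\square=\sup_{|g|\le1}\|Ug\|_1$. The *cut distance* is
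$$\delta(X,X')=\inf\big(\|W-W'\|_\square+\|v-v'\|_1\big),$$
where the infimum runs over couplings of the two spaces.

Identifying graphons at distance zero gives a metric space $\mathbf{Graphon}_m$, each point of which has a representative on $[0,1]$. The space $\mathbf{Graphon}_0$ is compact (Lovász, 2012). A graphon on $[0,1]$ is *connected* if there is no set $S$ of measure in $(0,1)$ such that $W=0$ almost everywhere on $S\times S^c$.

### 3.2 The architecture

Given a coloring $c\in[q]^n$, encoded by one-hot vectors, a *network* $N$ of depth $T$ computes
$$x_{i,0}=(v_i,c_i),\qquad x_{i,t+1}=\psi_t\Big(x_{i,t},\ \frac1n\sum_jA_{ij}\varphi_t(x_{j,t})\Big),\qquad N(G,c)=\rho\Big(\frac1n\sum_ix_{i,T}\Big).$$
The output is $\psi(\max_{j\le k}N(G,c^j))$, where $c^1,\dots,c^k$ are independent uniform colorings and the maximum is coefficient-wise.

We call the network *plain* if $\rho$ is the identity. Plain networks have CLIP's layers and readout, with sums divided by $n$. All maps are continuous and independent of $n$. States stay in compact sets, so replacing the maps by Lipschitz functions or by multi-layer perceptrons (MLPs) changes all outputs by an arbitrarily small amount.

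### 3.3 The limit of the max readout

A *fractional coloring* $f$ assigns a distribution $f(x)$ on $[q]$ to each $x\in\Omega$. We define $N(X,f)$ by running the network on $\Omega\times[q]$, with measure $f_c(x)dx$, kernel $W$ and initial state $(v(x),c)$. Let
$$I(f)=\int\sum_cf_c\ln(qf_c),\qquad N_\alpha(X)=\sup_{I(f)\le\alpha}N(X,f),$$
where the supremum is coefficient-wise.

**Proposition 1.** *Let $\alpha>0$. Then $N_\alpha$ is continuous on $\mathbf{Graphon}_m$. If $(\ln k)/n\to\alpha$, then $\max_{j\le k}N(G,c^j)-N_\alpha(G)\to0$ in probability, uniformly over graphs $G$ with $n$ nodes.*

**Definition 1.** The triple $(q,T,\alpha)$ is *universal* on a class of graphons if, on each compact subset of the class, the maps $\psi\circ N_\alpha$ are uniformly dense in the continuous functions.

Networks can be concatenated, so the Stone–Weierstrass argument of Dasoulas et al. (2019, Corollary 1) applies. Universality is therefore equivalent to *separability*: any two graphons at positive distance have different values of $N_\alpha$ for some scalar network $N$.

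## 4 Limitations of colored representations

### 4.1 Coloring only identical attributes

Our colorings ignore the attributes. CLIP instead colors each group of equal attributes separately, so all singleton groups receive the same color.

**Proposition 2.** *With that rule, Theorems 3 and 4 of Dasoulas et al. (2019) fail on a compact set of six-node graphs.*

*Proof.* Take the hexagon and the union of two triangles, both with attributes $v_i=ti/6$, for $t\in[0,1]$. These graphs form a compact set. For $t>0$ the only admissible coloring is constant. Both graphs are 2-regular, so their outputs have the same limit as $t\to0$. Their triangle counts are 0 and 2, so every network has uniform error at least 1 on this continuous function. ∎

The original proof assumes that CLIP is continuous, but its set of colorings jumps when two attributes meet.

### 4.2 Subexponentially many colorings

The next bound allows any palette, including permutations of $n$ one-hot identifiers.

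**Theorem 1.** *Let the colors be finitely many vectors of norm at most 1. Suppose each coloring is either i.i.d. or a uniform permutation of a fixed list. Let all $\varphi_t,\psi_t$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and set $B=(2\Lambda^2)^T$. There is an uncolored MPNN $\bar x$ of depth $T$ such that, for every $n$-node graph $G$ and every $\eta\in(0,1)$, with probability at least $1-\eta$ all $k$ colorings satisfy*
$$\Big|\frac1n\sum_ix_{i,T}-\bar x(G)\Big|\le B\,\frac{3+6\sqrt{\ln(k/\eta)}}{\sqrt n}.$$

A fixed network with $\ln k=o(n)$ thus behaves asymptotically like an uncolored one. The case $k=1$ shows that *averaging* over any number of colorings has the same defect.

### 4.3 One hop

Dasoulas et al. state their theorems for $T=1$. At this depth the palette cannot be bounded.

**Theorem 2.** *For every $q\ge2$ there are connected graphons $X,X'$ without attributes whose triangle densities differ by $1/(64(q-1)^2)$, and such that $N_\alpha(X)=N_\alpha(X')$ for every $\alpha>0$ and every network of depth one with $q$ colors.*

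The example is a dot-product kernel on a sphere, of which one hop sees only $q-1$ directions at a time. Theorems 1 and 2 are proved in Appendix B.

## 5 Universality with a fixed palette

### 5.1 Colors to address nodes

With a fixed palette, colors cannot serve as identifiers. However, among $e^{\alpha n}$ random colorings, some have a small bias in any prescribed direction $g$. After one hop, node $x$ can read $Wg(x)$, which we call its *address*. In the second hop, nodes choose their messages according to their addresses. One coloring can then carry many independent signals, on disjoint sets of addresses.

### 5.2 Universal representation theorem

**Theorem 3.** *Let $m\ge0$ and $\alpha>0$.*

- *(a) For $q\ge2$, the triple $(q,3,\alpha)$ is universal on $\mathbf{Graphon}_m$. On connected graphons, plain networks suffice.*
- *(b) For $q\ge3$, the triple $(q,2,\alpha)$ is universal on $\mathbf{Graphon}_m$.*

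For (a), the difficulty is that addresses depend on the very bias they are meant to split. Ramsey's theorem provides small sets on which this feedback is almost constant. Two hops then compute the eigenfunctions of $W$, and a third checks a quotient (Appendix C).

For (b) there is no hop left for checking, and a different graphon could imitate $X$ by choosing its addresses adversarially. We use planar addresses and assign signals at random to squares of side $r$. A fixed adversary then succeeds with probability $\exp(-\Omega(r^{-2}))$. Square summability of the spectrum leaves only $\exp(o(r^{-2}))$ essentially different adversaries (Appendix D).

**Remark 1.** Plain networks need an assumption such as connectivity. Let $\alpha\ge\ln q$, so that the entropy constraint is void. On $W\equiv1/2$, a plain network returns some function $h(p)$ of the color frequencies $p$. On two disjoint cliques of equal mass it returns $(h(p_1)+h(p_2))/2$, where $p_1,p_2$ are the frequencies in the two cliques. The suprema coincide. Borgs et al. (2012) use similar block-diagonal examples.

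### 5.3 Computational complexity

Proposition 1 and compactness turn Theorem 3 into a statement about finite graphs.

**Corollary 1.** *Let $F$ be continuous on $\mathbf{Graphon}_0$ and let $\varepsilon,\gamma>0$. There is a network with two colors and three hops with the following property. For every large $n$ and every $n$-node graph $G$, its output with $k=\lceil(1+\gamma)^n\rceil$ colorings is within $\varepsilon$ of $F(G)$ with probability at least $1-\varepsilon$. The same holds with three colors and two hops.*

The running time is $O((1+\gamma)^nn^2)$. By Theorem 1, the number of colorings cannot be made subexponential, and this needs no assumption on the complexity of graph isomorphism. Our proofs do not bound the width or the size from which the guarantee holds.

## 6 Graph property testing

Dasoulas et al. evaluate CLIP on bipartiteness and triangle-freeness. Consider the dense versions of these tasks, where a graph either has the property or needs $\varepsilon n^2$ edge deletions to acquire it. The normalized distance to bipartiteness is continuous in cut distance. So is the triangle density, which the triangle removal lemma bounds away from zero on graphs far from triangle-free (see Lovász, 2012). Corollary 1 therefore solves both tasks.

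Conversely, let $4\mid n$ and compare $K_{n/2,n/2}$ with the circulant graph joining $i$ to $i\pm1,\dots,i\pm n/4$. The circulant has triangle density tending to $3/16$, so it is far from both properties. Both graphs are $n/2$-regular, so they have the same $\bar x$. For small $\varepsilon$, Theorem 1 shows that no fixed network solves either task with $e^{o(n)}$ colorings.

## 7 Conclusion

On dense graphs, the max readout adds nothing with subexponentially many colorings. At any positive exponential rate, its universality is as follows.

| | $T=1$ | $T=2$ | $T\ge3$ |
|---|---|---|---|
| $q=2$ | no | open | yes |
| $q\ge3$ | no | yes | yes |

Besides the missing entry, we leave open whether two hops suffice for plain networks on connected graphons, and what the approximation rates are.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
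- Á. Backhausz, B. Szegedy. Action convergence of operators and graphs. Canad. J. Math., 2022.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
- C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs II. Ann. of Math., 2012.
- T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.
- G. Dasoulas, L. Dos Santos, K. Scaman, A. Virmaux. Coloring graph neural networks for node disambiguation. arXiv:1912.06058, 2019.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- D. Herbst, S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. ICLR, 2025.
- N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. NeurIPS, 2020.
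- R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. ICML, 2019.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- B. Szegedy. Limits of kernel operators and the spectral regularity lemma. European J. Combin., 2011.
- S. Yao, E. Levin, M. Díaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.

## A Proof of the limit formula

*Proof of Proposition 1.* We may assume that $N$ is scalar and that its maps are Lipschitz. For two inputs on a common probability space,
$$\|x_{t+1}-x'_{t+1}\|_1=O\big(\|x_t-x'_t\|_1+\|W-W'\|_\square\big).$$
The outputs therefore differ by $O(\|x_0-x'_0\|_1+\|W-W'\|_\square)$, with constants depending only on $N$.

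Given a coupling of $X,X'$ and a fractional coloring $f$ of $X$, draw a color from $f(x)$ and give it to both $x$ and $x'$. This colors $X'$ by $f'=\mathbb E[f\mid x']$, and $I(f')\le I(f)$ by convexity. Hence $N_\alpha$ is Lipschitz for $\delta$.

Coupling the colors also shows that $N(X,f)$ is Lipschitz in $f\in L^1$. Mixing $f$ with the uniform distribution then gives
$$0\le N_{\beta'}-N_\beta=O(1-\beta/\beta')\qquad(0<\beta\le\beta').\tag{1}$$

Fix $\eta>0$. By the weak regularity lemma (Lovász, 2012, Chapter 9), every graph $G$ has a partition into at most $K=K(\eta,m)$ parts whose averaged graph $G_P$ satisfies $\|A-A_P\|_\square+\|v-v_P\|_1\le\eta$. Replacing $G$ by $G_P$ changes every value by $O(\eta)$. Moreover, $N(G_P,f)$ depends only on the averages of $f$ over the parts, and averaging does not increase $I$.

Call the partwise average of a coloring its *type*. There are at most $(n+1)^{qK}$ types, and a type $f$ has probability between $(n+1)^{-qK}e^{-nI(f)}$ and $e^{-nI(f)}$ (Cover and Thomas, 2006, Chapter 11). Fix $\beta\in(0,\alpha/2)$. With probability $1-o(1)$, uniformly in $G$, every type with $I\le\alpha-\beta$ is drawn and none with $I\ge\alpha+\beta$ is.

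Every partwise constant $f$ is within $qK/n$ of a type in $L^1$, and $I$ is uniformly continuous in that norm. Thus
$$N_{\alpha-2\beta}(G_P)-o(1)\le\max_jN(G_P,c^j)\le N_{\alpha+\beta}(G_P).$$
Apply (1) and let $\beta,\eta\to0$. ∎

## B Proofs of the lower bounds

*Proof of Theorem 1.* The uncolored network stores one state for each color $c$:
$$\bar x_{i,0}(c)=(v_i,c),\qquad\bar x_{i,t+1}(c)=\psi_t\Big(\bar x_{i,t}(c),\ \frac1n\sum_jA_{ij}\,\mathbb E\,\varphi_t(\bar x_{j,t}(c_j))\Big).$$
Its readout is $\bar x(G)=\frac1n\sum_i\mathbb E\,\bar x_{i,T}(c_i)$. The range of $\bar x_{i,t}(\cdot)$ has diameter at most $2\Lambda^t$.

If the vectors $b_j(c_j)$ are centered and have norm at most $D$, then $\mathbb E|\frac1n\sum_jb_j(c_j)|^2\le2D^2/n$. Indeed, each cross term vanishes for i.i.d. colors and is at most $D^2/(n-1)$ for permutations. The errors $\epsilon_t=\frac1n\sum_i\mathbb E|x_{i,t}-\bar x_{i,t}(c_i)|$ therefore satisfy
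$$\epsilon_0=0,\qquad\epsilon_{t+1}\le2\Lambda^2\epsilon_t+3\Lambda^{t+2}/\sqrt n.$$
For the deviation $\Delta$ in the statement, this gives $\mathbb E\Delta\le\epsilon_T+3\Lambda^T/\sqrt n\le3B/\sqrt n$.

Changing or swapping two colors changes $\Delta$ by at most $4B/n$. In both sampling models, Azuma's inequality yields $\mathbb P(\Delta>\mathbb E\Delta+s)\le\exp(-ns^2/(32B^2))$. A union bound over the $k$ colorings concludes. ∎

*Proof of Theorem 2.* Let $r=q-1$, let $\Omega$ be the unit sphere of $\mathbb R^{2r}$, and let $\Pi$ be an orthogonal projection of rank $r$. Set
$$W(x,y)=\tfrac12(1+\langle x,y\rangle),\qquad W'(x,y)=\tfrac12(1+\langle x,\Pi y\rangle).$$
Both kernels are positive almost everywhere, hence connected. Their nonzero eigenvalues are $1/2$, once, and $1/(4r)$, with multiplicity $2r$ for $W$ and $r$ for $W'$. The triangle density is the sum of the cubed eigenvalues, so the gap is $1/(64r^2)$.

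After one hop, the state at $(x,c)$ depends only on $c$ and $(Wf_b(x))_{b\le q}$. With $a_b=\int yf_b(y)\,dy$,
$$2Wf_b(x)=\textstyle\int f_b+\langle x,a_b\rangle,\qquad2W'f_b(x)=\int f_b+\langle x,\Pi a_b\rangle.$$
Call $f$ *aligned* if every $a_b$ lies in the range of $\Pi$. Aligned colorings satisfy $N(X,f)=N(X',f)$. It remains to show that both suprema can be restricted to them.

Since $\sum_ba_b=0$, these vectors span at most $r$ dimensions. A rotation thus aligns $f$ without changing $I(f)$ or $N(X,f)$.

For $X'$, let $R=2\Pi-\mathrm{Id}$ and $\bar f=(f+f\circ R)/2$. Then $\bar f$ is aligned and $I(\bar f)\le I(f)$. The function $W'\bar f=W'f$ is invariant under $R$, so $N(X',\bar f)=N(X',f)$. ∎

## C Universality with two colors and three hops

From now on graphons live on $[0,1]$. Write $W=\sum_j\lambda_je_j\otimes e_j$ in $L^2$, with orthonormal $e_j$ and $\lambda_j\ne0$. We have $\sum_j\lambda_j^2\le1$ and $\|Wg\|_\infty\le\|g\|_1$. In particular, each $e_j=We_j/\lambda_j$ is bounded.

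**Lemma 1.** *For every bounded $z:[0,1]\to\mathbb R^d$ and every $\varepsilon>0$, there are a bounded real function $g$ and a bounded Lipschitz map $h:\mathbb R\to\mathbb R^d$ such that $\|W(g\cdot h(Wg))-Wz\|_2\le\varepsilon$.*

*Proof.* Assume $|z|\le1$ and $\varepsilon<1$. It suffices to reach error $4\varepsilon$. Write $W_x=W(x,\cdot)$. Call a finite set *good* if its points are Lebesgue points of $x\mapsto W_x\in L^2$ and its pairs of distinct points are Lebesgue points of $W$. Independent samples from intervals are almost surely distinct and good.

*Step 1: sampling.* For large $K$ there is a good set $\{x_1,\dots,x_K\}$ such that:

- (i) $\|\frac1K\sum_iz(x_i)W_{x_i}-Wz\|_2\le\varepsilon$;
- (ii) if $W(x_i,x_l)=W(x_j,x_l)$ for all $l\notin\{i,j\}$, then $\|W_{x_i}-W_{x_j}\|_2\le\varepsilon$.

Indeed, for uniform samples the mean squared error in (i) is at most $1/K$. Rows at distance more than $\varepsilon$ differ on a set of measure at least $\varepsilon^2$, so (ii) fails with probability at most $K^2(1-\varepsilon^2)^{K-2}$.

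*Step 2: homogeneous sets.* Put $a_{ij}=W(x_i,x_j)$ for $i\ne j$. For each integer $M\ge2$ we construct bounded probability densities $p_i$ and numbers $a_{ii}\in[0,1]$ such that, for all $i,j$ including $i=j$,
$$\|Wp_i-W_{x_i}\|_2\le\frac3M,\qquad\iint|W(x,y)-a_{ij}|\,p_i(x)p_j(y)\,dx\,dy\le\frac3M.\tag{2}$$

By Ramsey's theorem, choose $R$ so that every $M$-coloring of the pairs of $R$ points has a monochromatic $M$-subset. Sample $R$ points from a short interval centered at each $x_i$. If the intervals are short enough, then with positive probability:

- the $KR$ points form a good set;
- each $y$ sampled near $x_i$ satisfies $\|W_y-W_{x_i}\|_2\le1/M$;
- points $y,y'$ sampled near distinct $x_i,x_j$ satisfy $|W(y,y')-a_{ij}|\le1/M$.

Near each $x_i$, select $M$ points whose pairwise values of $W$ lie within $1/M$ of a common number $a_{ii}$. Let $p_i$ be uniform on intervals of equal length centered at these points. As this length tends to zero, both expressions in (2) have upper limit at most $2/M$, because the diagonal squares have total weight $1/M$. This proves (2).

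*Step 3: addresses.* Let $M\to\infty$ along a subsequence on which the diagonal entries converge, and let $a$ be the limit matrix. Choose a generic $\theta\in(0,1)^K$, so that $t_i=(a\theta)_i$ equals $t_j$ only if rows $i$ and $j$ of $a$ coincide. On each class $J$ of indices with a common value $t$, set
$$h(t)=\frac{\sum_{i\in J}z(x_i)/K}{\sum_{i\in J}\theta_i},$$
and extend $h$ to a bounded Lipschitz map.

Let $g=\sum_i\theta_ip_i$. By (2), $\int|Wg-t_i|\,p_i\to0$. Hence $g\cdot h(Wg)-\sum_i\theta_ih(t_i)p_i\to0$ in $L^1$, and
$$W(g\cdot h(Wg))\to\sum_i\theta_ih(t_i)W_{x_i}\quad\text{in }L^2.$$
Within a class $J$, the coefficients $\theta_ih(t_i)$ and $z(x_i)/K$ have the same sum, and each family has total norm at most $\#J/K$. By (ii), the limit is within $2\varepsilon$ of the average in (i). A large $M$ therefore gives error at most $4\varepsilon$. ∎

Let $\mathcal G$ be the $\sigma$-algebra generated by $v$ and the $e_j$.

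**Lemma 2.** *Let $Y$ be a $\mathcal G$-measurable map into a compact convex set $S\subset\mathbb R^d$, and let $\eta,\alpha>0$ and $q\ge2$. There are two layers that compute an $S$-valued function of $x$ on every colored graphon. On $X$, for some $f$ with $I(f)\le\alpha$, this function is within $\eta$ of $Y$ in $L^1$.*

*Proof.* By martingale convergence, $Y$ is approximated in $L^1$ by an $S$-valued Lipschitz function of $(v,e_1,\dots,e_D)$. Apply Lemma 1 to $z=(e_j/\lambda_j)_{j\le D}$.

Let $s_1=1$, $s_2=-1$, and $s_c=0$ otherwise. Set $f_c=1/q+\tau s_cg/2$. For small $\tau>0$ this is a fractional coloring with $I(f)\le\alpha$. The first message $s_c/\tau$ delivers $u=Wg$. The second message $s_ch(u)/\tau$ delivers $W(g\cdot h(Wg))$, which is as close to $(e_1,\dots,e_D)$ as we wish. Finally, apply the Lipschitz function. ∎

*Proof of Theorem 3(a).* Suppose that $N_\alpha(X)=N_\alpha(X')$ for all scalar networks in the class considered. Fix $\varepsilon>0$. Since $W$ is $\mathcal G\otimes\mathcal G$-measurable, there is a partition $P$ into $K$ sets of $\mathcal G$ of positive measure whose averages satisfy $\|W-W_P\|_2\le\varepsilon$ and $\|v-v_P\|_1\le\varepsilon$. Let $v_1,\dots,v_K$ be the values of $v_P$.

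For a map $w$ into the probability simplex of $\mathbb R^K$, define
$$\Phi_w=\Big((w_a)_a,\ (w_a\,Ww_b)_{a,b},\ \sum_aw_a|v-v_a|\Big).$$
Define $\Phi'_w$ likewise with $W',v'$ and the same $v_a$. Let $w^0$ be the vector of indicators of the parts, and let $\mu=\int\Phi_{w^0}$. We claim that
$$\text{for every }\eta>0\text{ there is }w'\text{ with }\Big|\int\Phi'_{w'}-\mu\Big|<\eta.\tag{3}$$

*General networks.* Compute $w\approx w^0$ by Lemma 2, compute $\Phi_w$ in the third hop, and take $\rho=-|\cdot-\mu|$. Then $N_\alpha(X')=N_\alpha(X)>-\eta$, which gives (3).

*Plain networks on connected graphons.* The Laplacian $Ly=(W1)y-Wy$ is bounded and self-adjoint on $L^2(\mathcal G)$, with
$$\langle y,Ly\rangle=\tfrac12\iint W(x,\tilde x)\,(y(x)-y(\tilde x))^2.$$
By connectivity its kernel consists of the constants, so its range is dense among functions of mean zero. Choose a bounded $\mathcal G$-measurable vector function $y^0$ with $\|\Phi_{w^0}-\mu-Ly^0\|_1<\eta$.

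Compute $(w,y)\approx(w^0,y^0)$ by Lemma 2, and let the third hop output $-|\Phi_w-\mu-Ly|$. Again $N_\alpha(X')>-\eta$. The Laplacian $L'$ of $X'$ satisfies $\int L'y'=0$ for every $y'$, so (3) follows.

*From (3) to separability.* View $W'$ as a kernel on $[0,1]\times[K]$ with measure $w'_a(x)dx$. Let $\overline W$ be its conditional expectation given the two indices. Its values are
$$\overline W_{ab}=\frac{\int w'_a\,W'w'_b}{\int w'_a\int w'_b}.$$
As $\eta\to0$, these values and the weights $\int w'_a$ converge to those of $W_P$. By orthogonality,
$$\|W'-\overline W\|_2^2\to\|W'\|_2^2-\|W_P\|_2^2.$$
Since $\varepsilon$ was arbitrary, $\|W'\|_2\ge\|W\|_2$, and equality follows by exchanging $X$ and $X'$. The limit above is therefore at most $\varepsilon^2$.

The last coordinate of $\Phi$ controls the attributes in the same coupling, so $\delta(X',(W_P,v_P))\le2\varepsilon$. Thus $\delta(X,X')\le4\varepsilon$ for every $\varepsilon$. ∎

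## D Universality with three colors and two hops

**Lemma 3.** *For a fixed graphon, $\{Wg:\|g\|_2\le1\}$ has a $t$-net in $L^2$ of size $\exp(o(t^{-2}))$ as $t\to0$.*

*Proof.* Discarding the eigenvalues with $|\lambda_j|\le t$ costs at most $t$. By volume comparison, the remaining ellipsoid has a $t$-net of size at most $\prod_{|\lambda_j|>t}3|\lambda_j|/t$. Each term $t^2\ln(3|\lambda_j|/t)\mathbf 1_{|\lambda_j|>t}$ is at most $3\lambda_j^2$ and tends to zero. Apply dominated convergence and rescale $t$. ∎

Let $\mathcal B$ be the set of measurable maps $[0,1]\to[-1,1]$. For a subset of $[0,1]$, $|\cdot|$ denotes its measure.

**Lemma 4.** *Let $q\ge3$ and $\alpha>0$, and suppose $N_\alpha(X)=N_\alpha(X')$ for all scalar networks of depth two. For every $z\in\mathcal B^d$, every vector-valued Lipschitz map $\Gamma$ on $\mathbb R^{m+d}$ and every $\varepsilon>0$, there is $z'\in\mathcal B^d$ such that*
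$$\Big|\int\Gamma(v',W'z')-\int\Gamma(v,Wz)\Big|+\sum_{l,j}\big|\langle z'_l,W'z'_j\rangle-\langle z_l,Wz_j\rangle\big|\le\varepsilon.$$

*Proof.* It suffices to obtain $O(\varepsilon)$ for small $\varepsilon$, with constants depending only on $d$ and $\Gamma$. Write
$$\mathcal S_X(\xi)=\Big(\int\Gamma(v,W\xi),\ (\langle\xi_l,W\xi_j\rangle)_{l,j}\Big).$$
For $p\in(0,1)$ and $z\in\mathcal B^d$, the bound $\|Wa\|_\infty\le\|a\|_1$ and Cauchy–Schwarz give the following, on any graphon:
$$\|a\|_1=O(\varepsilon),\quad\|a\|_\infty,\|b\|_\infty=O(1/p),\quad\|Wb\|_2=O(\varepsilon p)\ \Longrightarrow\ \mathcal S_X(z+a+b)=\mathcal S_X(z)+O(\varepsilon).\tag{4}$$
We will choose, in this order, a constant $C$, a small $p$, a partition $\mathcal P$, and a small $r$.

*Step 1: planar addresses.* Conditioning $z$ on the eigenfunctions does not change $\mathcal S_X(z)$. After a further approximation, we may assume that $z$ is a Lipschitz function of $E=(e_1,\dots,e_D)$. Call $(x,y)$ *far* if $|z(x)-z(y)|>\varepsilon$. Far pairs satisfy $|E(x)-E(y)|\ge\kappa$ for some $\kappa>0$.

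For a standard Gaussian $2\times D$ matrix $J$ and a far pair,
$$\mathbb P\big(|JE(x)-JE(y)|\le t\big)\le t^2/(2\kappa^2).$$
By Fubini's theorem and Fatou's lemma, we can fix $J$ so that the measure of far pairs with $|JE(x)-JE(y)|\le t$, divided by $t^2$, has finite lower limit as $t\to0$.

Assign to the colors the vectors $s_1=(1,1)$, $s_2=(-1,1)$, $s_3=(0,-2)$, and $s_c=0$ for $c>3$. Let $\sigma_c$ be the first coordinate of $s_c$. There is $\beta\in(0,1)$ such that every vector of norm at most $\beta$ is the mean of $s_c$ under a distribution with divergence at most $\alpha/2$ from uniform. Every $(t,1)$ with $|t|\le1$ is also such a mean, with divergence at most $\ln q$.

Set $g_0=\tau J(e_j/\lambda_j)_{j\le D}$, with $\tau>0$ so small that $|g_0|\le\beta/2$. Let $u_0=Wg_0=\tau JE$. There is $C\ge1$ such that, along a sequence $r\to0$,
$$\operatorname{meas}\{(x,y)\text{ far}:|u_0(x)-u_0(y)|\le2r\}\le\varepsilon Cr^2.\tag{5}$$

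*Step 2: squares.* For $r$ in this sequence, tile the plane by squares of side $r$. The *margin* is the set of $x$ for which $u_0(x)$ is within $3\varepsilon r$ of a grid line. By averaging over translations of the grid, we may assume that it has measure at most $12\varepsilon$. We keep only the finitely many squares that meet the disk of radius 2.

For each square $Q$, take a $1/(\varepsilon r)$-Lipschitz function $\chi_Q:\mathbb R^2\to[0,1]$ that vanishes within distance $\varepsilon r$ of $Q^c$ and equals 1 at distance at least $2\varepsilon r$ from $Q^c$.

Let $\Omega_Q=u_0^{-1}(Q)$. Call $Q$ *heavy* if $|\Omega_Q|>Cr^2$ and *light* otherwise. For heavy $Q$, let $z_Q$ be the mean of $z$ on $\Omega_Q$. By (5),
$$\sum_{Q\text{ heavy}}\int_{\Omega_Q}|z-z_Q|\le\sum_{Q\text{ heavy}}\frac1{|\Omega_Q|}\iint_{\Omega_Q^2}|z(x)-z(y)|=O(\varepsilon).\tag{6}$$

*Step 3: a random coloring of $X$.* Give the light squares independent labels $\ell(Q)\in\{0,\dots,d\}$, each nonzero label having probability $p$. On $\Omega_Q$, set
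$$g=\begin{cases}g_0&Q\text{ heavy},\\ (z_l,1)&\ell(Q)=l\ge1,\\ \big(g_0-p\sum_l(z_l,1)\big)/(1-dp)&\ell(Q)=0.\end{cases}$$
Then $\mathbb Eg=g_0$. The last expression is $g_0+O(p)$, so it has norm at most $\beta$ for small $p$. Let $f$ realize $g$ as the mean of $s_c$, as in Step 1. The measure of the set with nonzero labels has mean at most $dp$ and variance at most $Cr^2$. For small $p$, it follows that $I(f)\le\alpha$ with probability tending to one as $r\to0$.

Let $u=Wg$. Each coordinate of $u(x)-u_0(x)$ is a sum of independent centered terms, one per light square. They have size $O(Cr^2)$ and total variance $O(pCr^2)$. For $r\le p$, Bernstein's inequality gives
$$\mathbb P\big(|u(x)-u_0(x)|>\varepsilon r\big)\le4\exp\big(-\varepsilon^2/O(pC)\big).$$
Fix $p$ so small that this is at most $\varepsilon p/10$. With probability at least $0.9$, the *bad set* $\{|u-u_0|>\varepsilon r\}$ then has measure at most $\varepsilon p$.

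*Step 4: the network.* The first message is $s_c$, and a node calls the vector it receives $u$. The second message is
$$\zeta_l(c,u)=\sum_{Q\text{ heavy}}z_{Q,l}\,\chi_Q(u)+\frac{\sigma_c}p\sum_{\ell(Q)=l}\chi_Q(u),\qquad1\le l\le d.$$
On a graphon $\tilde X$ with coloring $\tilde f$, node $x$ receives $\tilde W\xi(x)$, where $\xi=\sum_c\tilde f_c\,\zeta(c,u)$ and $|\xi_l|\le1/p$. Averaging local states yields $\mathcal S_{\tilde X}(\xi)$ and all the masses $\int\chi_Q(u)$. We can therefore choose $\rho$ so that
$$-N(\tilde X,\tilde f)=\big|\mathcal S_{\tilde X}(\xi)-\mathcal S_X(z)\big|+\frac1p\sum_{Q\text{ light}}\Big(\int\chi_Q(u)-Cr^2\Big)_+.\tag{7}$$

*Step 5: the value on $X$.* Outside the bad set, $\chi_Q(u(x))>0$ implies $x\in\Omega_Q$. The last term of (7) is therefore at most $\varepsilon$ for $(X,f)$.

Let $\xi^\circ_l$ equal $z_{Q,l}$ on heavy $\Omega_Q$ and $z_l\mathbf 1_{\ell(Q)=l}/p$ on light $\Omega_Q$. Then
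$$|\xi_l-\xi_l^\circ|\le\tfrac2p\mathbf 1_{\rm bad}+|\xi_l^\circ|\mathbf 1_{\rm margin},\qquad\mathbb E|\xi_l^\circ|\le1.$$
By Markov's inequality, with probability at least $0.8$ the bad set is as small as in Step 3 and $\|\xi-\xi^\circ\|_1=O(\varepsilon)$. By (6), $\|\mathbb E\xi^\circ-z\|_1=O(\varepsilon)$. By independence, $b=\xi^\circ-\mathbb E\xi^\circ$ satisfies $\mathbb E\|Wb_l\|_2^2\le Cr^2/p^2\to0$. Hence (4) gives $N_\alpha(X)\ge-O(\varepsilon)$ with probability at least $0.8-o(1)$.

*Step 6: all addresses on $X'$.* Fix a finite partition $\mathcal P$, independent of $r$, with $\|W'-W'_{\mathcal P}\|_2\le\varepsilon p^2$. Let $\varepsilon'=\varepsilon/\#\mathcal P$. For $P\in\mathcal P$, $1\le l\le d$ and $u':[0,1]\to\mathbb R^2$, set
$$Y_{l,P}(u')=\sum_{Q\text{ light}}\Big(\frac{\mathbf 1_{\ell(Q)=l}}p-1\Big)\min\Big(\int_P\chi_Q(u'),\ Cr^2\Big).$$
The squares of these minima sum to at most $Cr^2$. For fixed $u'$, Hoeffding's inequality gives
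$$\mathbb P\big(Y_{l,P}(u')>\varepsilon'/2\big)\le\exp\big(-\varepsilon'^2p^2/(2Cr^2)\big).$$

The $\chi_Q$ have disjoint supports, so $Y_{l,P}$ is $2/(p\varepsilon r)$-Lipschitz on $L^2$. Every address function on $X'$ has the form $W'g'$ with $|g'|\le2$. By Lemma 3, these functions have a net of radius $\varepsilon'p\varepsilon r/4$ and size $\exp(o(r^{-2}))$. A union bound shows that, with probability $1-o(1)$,
$$Y_{l,P}(u')\le\varepsilon'\quad\text{for all }l,P\text{ and all fractional colorings of }X'.\tag{8}$$

*Step 7: extracting $z'$.* Fix $r$ and labels for which both Step 5 and (8) hold. By hypothesis, some $f'$ satisfies $-N(X',f')=O(\varepsilon)$. Let $u',\xi'$ be the associated functions. By (8) and $\sum_Q\chi_Q\le1$,
$$\int_P|\xi'_l|\le|P|+\varepsilon'+\frac1p\sum_{Q\text{ light}}\Big(\int_P\chi_Q(u')-Cr^2\Big)_+.$$
Summed over $P$, the last terms are at most the last term of (7), hence $O(\varepsilon)$.

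Let $\bar\xi$ be the average of $\xi'$ over the parts of $\mathcal P$, and obtain $z'$ by clipping its coordinates to $[-1,1]$. The last inequality shows that $a=\bar\xi-z'$ has $\|a\|_1=O(\varepsilon)$. For $b=\xi'-\bar\xi$, we have $\|W'b\|_2=\|(W'-W'_{\mathcal P})b\|_2=O(\varepsilon p)$. By (4) and (7),
$$\mathcal S_{X'}(z')=\mathcal S_{X'}(\xi')+O(\varepsilon)=\mathcal S_X(z)+O(\varepsilon).\qquad∎$$

*Proof of Theorem 3(b).* Suppose that no scalar network of depth two separates $X$ and $X'$. Let $(z_l)_{l\ge1}$ be dense in $\mathcal B$ for the $L^2$ norm. Apply Lemma 4 with $d\to\infty$ and $\varepsilon\to0$, letting $\Gamma$ exhaust a countable family of Lipschitz functions that determines all finite-dimensional laws.

The set $\mathcal B$ is weakly compact and $W'$ is a compact operator. A diagonal subsequence therefore yields $z'_l\in\mathcal B$ such that
$$(v',W'z'_1,W'z'_2,\dots)\overset{\rm law}=(v,Wz_1,Wz_2,\dots),\qquad\langle z'_l,W'z'_j\rangle=\langle z_l,Wz_j\rangle.\tag{9}$$

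Let $H,H'$ be the closures of the ranges of $W,W'$. By (9), the map $Wz_l\mapsto W'z'_l$ extends to a linear isometry $U:H\to H'$. It sends the compact set $Z=W\mathcal B$ into $Z'=W'\mathcal B$. Exchanging the graphons gives an isometry $U'$ from $Z'$ into $Z$. An isometry of a compact metric space into itself is onto, so $U'UZ=Z$. Since $U'$ is injective, $UZ=Z'$, and hence $UH=H'$.

Let $\Pi,\Pi'$ be the orthogonal projections onto $H,H'$. The second part of (9) gives $\langle z'_l,Uy\rangle=\langle z_l,y\rangle$ for all $y\in H$. As $U$ is onto, this means $\Pi'z'_l=U\Pi z_l$. Therefore
$$W'U\Pi z_l=W'z'_l=UWz_l=UW\Pi z_l,$$
and by density $W'U=UW$ on $H$. It follows that $W'=\sum_j\lambda_j\,Ue_j\otimes Ue_j$.

Each $e_j$ is an $L^2$ limit of linear combinations of the $Wz_l$. By (9), the vectors $(v,e_1,\dots,e_D)$ and $(v',Ue_1,\dots,Ue_D)$ have the same law. Couple the two spaces so that these vectors agree. Then
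$$\delta(X,X')\le2\Big(\sum_{j>D}\lambda_j^2\Big)^{1/2}$$
for every $D$, so $\delta(X,X')=0$. ∎
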